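\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\enc}{\mathrm{enc}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Convergent Expansions and Sharp Horizon Bounds\\ for Latent Representation Errors in World Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
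World models learn their latent dynamics through an imperfect encoder. Fang, Du, Wang and Zhang described the encoder's error as a perturbation of size $\eps$ in a stochastic differential equation, and expanded the expected loss to second order as $\eps\to0$. We prove that if the error is dominated by the encoder's own noise, then the expected loss is a convergent power series in $\eps$, on an interval that does not shrink with the horizon $t$. For a bounded H\"older loss, the remainder of order $k$ is at most $(C|\eps|\sqrt{1+t/k})^k$, and this dependence on $t$ is optimal at every order. The coefficients need only be Lipschitz, and no contraction, ergodicity or H\"ormander condition is assumed. If the initial state has a bounded density, the loss may be merely measurable. In that case we find the optimal radius of convergence, and show that the Jacobian of the sequence model enters the bounds only through its trace. When the trace is nonnegative, zero-drift errors act on the scale $\eps\sqrt{\log t}$, whereas errors with drift act on the scale $\eps\sqrt t$. Both scales are attained.
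\end{abstract}

\section{Introduction}

A world model encodes observations as latent states, propagates these states with a recurrent network, and trains a policy on the resulting trajectories \cite{ha,hafner}. Errors made by the encoder enter the recurrence at every instant. How much they change the training loss, and how this change grows with the horizon, are basic questions about the robustness of such models.

Fang, Du, Wang and Zhang \cite{fang} studied these questions in continuous time. Let $x_t^\eps$ be the state of the model when the \emph{latent representation error} has size $\eps$. Their main result \cite[Theorem 3.3]{fang} is an expansion
\begin{equation}\label{eq:old}
\E\,\cL(x_t^\eps)=\E\,\cL(x_t^0)+\eps\,\mathcal P+\eps^2\big(\mathcal Q+\tfrac12\mathcal S\big)+\mathcal O(\eps^3),\qquad \eps\to0,
\end{equation}
for zero-drift errors, together with a corollary for errors with drift. The correction is interpreted as an implicit regularizer. The proof differentiates trajectories in $\eps$ and applies Gronwall's lemma. It therefore needs smooth data, and its constant grows at least exponentially with $t$. For a long horizon, it controls the remainder only when the error is exponentially small.

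In this paper we expand the \emph{law} of $x_t^\eps$, and we allow $\eps$ to be complex. We add one hypothesis: the error is dominated by the sampling noise of the encoder. This holds whenever the encoder's covariance is bounded below, and the recurrent state may remain free of noise. Some addition is necessary. Under the hypotheses of \cite{fang} alone, the remainder in \eqref{eq:old} can be of order $|\eps|^{5/2}$, and the coefficient of $\eps^2$ can grow exponentially in $t$ (Proposition~\ref{prop:need}). Table~\ref{tab} compares the results.

\begin{table}[h]
\centering\small
\begin{tabular}{l|lll}
\toprule
 & Fang et al.\ \cite{fang} & Theorem~\ref{thm:main} & Theorem~\ref{thm:density}\\
\midrule
coefficients & $\mathcal C^3$ & Lipschitz & Lipschitz\\
loss & $\mathcal C^2$ & H\"older & measurable\\
error dominated by encoder noise & not assumed & assumed & assumed\\
bounded initial density & not assumed & not assumed & assumed\\
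expansion & second order & convergent series & convergent series\\
remainder, bounded loss & $C(t)|\eps|^3$ & $(C|\eps|\sqrt{1+t/k})^k$ & $C_k(|\eps|\sqrt{V_t})^k$\\
\bottomrule
\end{tabular}
\caption{Comparison for a noiseless sequence model. Here $C(t)$ is a Gronwall constant. The quantity $V_t$, defined in \eqref{eq:V}, is of order $t$ or $\log t$.}
\label{tab}
\end{table}

The contributions are the following.
\begin{itemize}
\item \emph{A convergent regularizer.} For any initial state and any H\"older loss of polynomial growth, the expected loss is analytic in $\eps$ on an interval independent of $t$. Every coefficient and every remainder grows only polynomially in $t$.
\item \emph{The roles of drift and of the Jacobian.} Given a bounded initial density, we expand the likelihood ratio of the perturbed model in every $L^q$. The horizon and the dynamics enter through one quantity $V_t$, which separates the drift of the error from the trace of the Jacobian. This also gives expansions for returns of rollouts and for Kullback--Leibler losses. Losses that depend on densities were left to future work in \cite{fang}.
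\item \emph{Matching examples.} The dependence on the horizon is optimal at every order, in each of three regimes. The radius of convergence in the case of an initial density is also optimal.
\end{itemize}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the order on real symmetric matrices. The products $\xi\cdot\eta$ and $\xi^\top A\eta$ are bilinear, also for complex vectors. For $a\succeq0$ we put $|\xi|_a^2=\bar\xi^\top a\xi$. The divergence of a matrix field is taken row by row. The law of $x_t^\eps$ is $\mu_t^\eps$. Constants $c,C$ may change from line to line and never depend on $t$ or $\eps$.

\section{Related Work}

\textbf{Noise as implicit regularization.}
Bishop \cite{bishop} derived a penalty from input noise by a second-order expansion. Camuto et al.\ \cite{camuto} treat noise in hidden layers. Lim et al.\ \cite{lim} treat recurrent networks driven by small Brownian noise, and Fang et al.\ \cite{fang} carry that approach over to world models, whose unperturbed dynamics are already random. Tomonaga and Doya \cite{tomonaga} give a recent perturbation analysis of teacher forcing in the same spirit. Our results use the randomness of the unperturbed model, so they do not apply to an expansion around a deterministic network as in \cite{lim}.

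\textbf{Sensitivity of diffusions.}
For perturbations of the drift in the range of the noise, Girsanov's theorem gives an expansion of the likelihood ratio; see for example \cite{koltai}. That case of our results is classical. A change of diffusion coefficient generally makes the laws of paths singular. Malliavin calculus then gives asymptotic expansions \cite{watanabe} and sensitivity formulas \cite{gobet} for rough losses, assuming smooth coefficients and a nondegenerate Malliavin matrix. Ni \cite{ni1,ni2} obtains first-order formulas that allow the diffusion coefficient to vary. The path-kernel formula of \cite{ni1} damps the growth of unstable trajectories, and requires noise in every coordinate. We treat all orders, and need noise only in the perturbed coordinates.

\textbf{Entropy estimates.}
Bogachev, R\"ockner and Shaposhnikov \cite{brs} bound the relative entropy between two elliptic diffusions by an integrated Fisher information. Ren and Wang \cite{ren} handle singular initial laws. Qian, Ren and Wang \cite{qian} handle degenerate equations under an integration-by-parts estimate, which they verify under a Kalman rank condition. The idea that entropy dissipation pays for a change of diffusion matrix comes from this line of work. These estimates compare two real parameter values and do not give a series.

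\textbf{Complex coefficients.}
Holomorphic dependence of semigroups on a parameter is classical \cite{kato,vogt}; what we need is a sharp bound on the continuation. Our pointwise calculation is inspired by the $L^p$-dissipativity criterion of Cialdea and Maz'ya \cite{cialdea}, and by the heat-flow method of Carbonaro and Dragi\v cevi\'c \cite{carbonaro}, which follows a convex function of two solutions with different coefficients. To remove the initial density we balance an approximation error against the growth of the approximants, as in Bernstein's theorem on analytic approximation and in the interpolation method of Bally and Caramellino \cite{bally}.

\section{Expanding the Loss to All Orders: A Complex Perturbation Approach}

We use the model of \cite{fang}:
\begin{align*}
\text{Encoder: }& dz_t=(q_\enc+\eps\sigma)(h_t,s_t)\,dt+(\bar q_\enc+\eps\bar\sigma)(h_t,s_t)\,dB^\enc_t,\\
\text{Sequence model: }& dh_t=f(h_t,z_t,\pi(h_t,z_t))\,dt+\bar f(h_t,z_t,\pi(h_t,z_t))\,dB^{\rm seq}_t,\\
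\text{Predictor: }& d\tilde z_t=p_{\rm pred}(h_t)\,dt+\bar p_{\rm pred}(h_t)\,dB^{\rm pred}_t,\\
\text{Decoder: }& d\tilde s_t=q_{\rm dec}(h_t,\tilde z_t)\,dt+\bar q_{\rm dec}(h_t,z_t)\,dB^{\rm dec}_t.
\end{align*}
The Brownian motions are independent, $\pi$ is the policy, and $\sigma,\bar\sigma$ are the drift and diffusion of the error. Put $x=(z,h,\tilde z,\tilde s)\in\R^n$ and pad $\sigma,\bar\sigma$ with zeros. The system becomes
\begin{equation}\label{eq:sde}
dx_t^\eps=(g+\eps\sigma)(x_t^\eps,t)\,dt+(\bar g+\eps\bar\sigma)(x_t^\eps,t)\,dB_t,\qquad x_0^\eps=x_0 .
\end{equation}
In this form, which is the one analyzed in \cite{fang}, the observations $s_t$ are absorbed into the time dependence. We take them to be a given Borel path. Our constants are uniform in this path, so random observations independent of $(x_0,B)$ can be handled by conditioning. Observations that react to $B$ are not covered.

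\begin{assumption}\label{as:reg}
The functions $g,\bar g,\sigma,\bar\sigma$ are Borel, bounded and Lipschitz in $x$, uniformly in $t\ge0$. The map $(h,z)\mapsto\bar f(h,z,\pi(h,z))$ has Lipschitz first derivatives, as in the usual case $\bar f=0$. The initial state $x_0$ is independent of $B$.
\end{assumption}

\begin{assumption}\label{as:dom}
There are $\kappa>0$ and $\theta\ge0$ such that, at every point and for every real vector $\xi$,
\[
|\bar\sigma^\top\xi|\le\kappa\,|\bar g^\top\xi|,\qquad |\sigma\cdot\xi|\le\theta\,|\bar g^\top\xi| .
\]
\end{assumption}

Since the error acts only on $z$, Assumption~\ref{as:dom} holds as soon as $\bar q_\enc\bar q_\enc^\top\succeq cI$ for some $c>0$. Zero-drift errors have $\theta=0$. A model given only on $[0,T]$ can be extended by zero.

Put $a_\eps=(\bar g+\eps\bar\sigma)(\bar g+\eps\bar\sigma)^\top$ and $a=a_0$. The difference $a_\eps-a$ is supported in the $zz$ block and does not depend on $z$. Hence $\dv a_\eps=\dv a$, and similarly $\dv\sigma=0$. Define
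\begin{equation}\label{eq:lambda}
b=g-\tfrac12\dv a,\qquad \lambda=\operatorname*{ess\,sup}_{x,t}\,(-\dv b)_+ .
\end{equation}
Only $\bar f$ contributes to $\dv a$, so $b$ is bounded and Lipschitz, and $\lambda<\infty$. When $\bar f=0$, $\dv b$ is the trace of the closed-loop Jacobian $\partial_h[f(h,z,\pi(h,z))]$.

\subsection{Latent Representation Errors as a Convergent Regularizer}

\subsubsection{The Case with an Arbitrary Initial State}

Fix $\alpha\in(0,1]$ and $\ell\ge0$. We consider losses satisfying
\begin{equation}\label{eq:loss}
|\cL(x)|\le(1+|x|)^\ell,\qquad |\cL(x)-\cL(y)|\le(1+|x|+|y|)^\ell\,|x-y|^\alpha .
\end{equation}
Up to a constant factor, this includes the absolute and hinge losses and every $\mathcal C^1$ loss whose gradient has polynomial growth.

\begin{theorem}\textbf{(Convergent Expansion with Polynomial Horizon Dependence)}\label{thm:main}
Let Assumptions~\ref{as:reg} and~\ref{as:dom} hold, let $\cL$ satisfy \eqref{eq:loss}, and suppose that $N_t:=\E(1+|x_0|+t)^\ell$ is finite. Then for every $t\ge0$,
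\[
\E\,\cL(x_t^\eps)=\sum_{k=0}^\infty\eps^k\,\cR_k(t)\qquad\text{for }|\eps|<\eps_0:=\min\Big\{\frac12,\ \frac{\sqrt{\alpha/n}}{80\,\kappa}\Big\},
\]
with $\cR_0(t)=\E\,\cL(x_t^0)$. For all $k\ge1$, $t\ge0$ and $\eps\in[-1,1]$,
\begin{equation}\label{eq:main}
|\cR_k(t)|\le N_t\Big(C\sqrt{1+t/k}\Big)^k,\qquad
\Big|\E\,\cL(x_t^\eps)-\sum_{i<k}\eps^i\cR_i(t)\Big|\le N_t\Big(C|\eps|\sqrt{1+t/k}\Big)^k .
\end{equation}
The constant $C$ depends only on $n,\alpha,\ell,\kappa,\theta$ and the bounds in Assumption~\ref{as:reg}.
\end{theorem}

The proof is in Appendix~\ref{app:thm}. For a bounded H\"older loss we have $\ell=0$ and $N_t=1$, and the case $k=3$ replaces the remainder in \eqref{eq:old} by $C|\eps|^3(1+t)^{3/2}$.

To compare coefficients, suppose in addition that the model is as smooth as in \cite{fang}, that $x_0$ has all moments, and that $\cL\in\mathcal C^2$ has derivatives of polynomial growth. Then $x_t^\eps$ is twice continuously differentiable in $\eps$, with derivatives locally bounded in every $L^r$ \cite{kunita}. Uniqueness of Taylor coefficients gives
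\[
\cR_1=\E\big[\nabla\cL\cdot\partial_\eps x_t\big],\qquad
\cR_2=\tfrac12\E\big[\nabla\cL\cdot\partial_\eps^2x_t\big]+\tfrac12\E\big[\partial_\eps x_t^\top\,\nabla^2\cL\;\partial_\eps x_t\big],
\]
evaluated at $\eps=0$. These three terms play the roles of $\mathcal P$, $\mathcal Q$ and $\frac12\mathcal S$. By \eqref{eq:main}, \emph{any exponential growth of the Hessian term is cancelled by the gradient term.} In that situation the Hessian term alone does not describe the regularizer.

\subsubsection{The Case with an Initial Density}

Suppose now that $x_0$ has a density bounded by $M\ge1$ and finite moments of all orders. Define
\begin{equation}\label{eq:V}
V_t=\theta^2t+\kappa^2\big(\lambda t+n\log(1+t)+\log M+C_0\big),\qquad
K_{k,q}=23\Big(q\kappa+\sqrt{qV_t/k}\Big).
\end{equation}
Here $C_0\ge1$ is the constant of Lemma~\ref{lem:mom}. It depends only on $n$, on the suprema of the coefficients, and on an upper bound for $\inf_y\E|x_0-y|^{n+1}$. It does not depend on any Lipschitz constant.

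\begin{theorem}\textbf{(Expansion of the Likelihood Ratio)}\label{thm:density}
Let Assumptions~\ref{as:reg} and~\ref{as:dom} hold, let $x_0$ be as above, and fix $t\ge0$.
\begin{enumerate}
\item[(a)] There are functions $W_0=1,W_1,W_2,\dots$ such that, for every $q\in[1,\infty)$ and $|\eps|<1/(20q\kappa)$, the ratio $r_\eps=d\mu_t^\eps/d\mu_t^0$ exists and equals $\sum_k\eps^kW_k$ in $L^q(\mu_t^0)$. In the norm of that space, for $k\ge1$,
\[
\|W_k\|_q\le K_{k,q}^k,\qquad
\Big\|r_\eps-\sum_{i<k}\eps^iW_i\Big\|_q\le2\,(K_{k,q}|\eps|)^k\quad\text{if }K_{k,q}|\eps|\le\tfrac12 .
\]
\item[(b)] Let $\cL$ be Borel with $\varsigma^2=\operatorname{Var}\cL(x_t^0)<\infty$, and put $\cR_k=\int\cL W_k\,d\mu_t^0$. For $k\ge1$,
\[
|\cR_k|\le\varsigma K_{k,2}^k,\qquad
\Big|\E\,\cL(x_t^\eps)-\sum_{i<k}\eps^i\cR_i\Big|\le2\varsigma\,(K_{k,2}|\eps|)^k\quad\text{if }K_{k,2}|\eps|\le\tfrac12 .
\]
If $|\cL|\le1$, the remainder is at most $3(2K_{k,1}|\eps|)^k$ for every real $\eps$.
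\item[(c)] If $\cL$ is Borel and of polynomial growth, then $\E\,\cL(x_t^\eps)=\sum_k\eps^k\cR_k$ whenever $|\eps|<1/(\sqrt2\,\kappa)$.
\end{enumerate}
\end{theorem}

This is also proved in Appendix~\ref{app:thm}, and Theorem~\ref{thm:main} is deduced from the same estimate. The idea is as follows. Let $v$ be the unperturbed density, and let $u$ solve the Fokker--Planck equation with complex $\eps$. The natural functional $\int|u/v|^pv$ dissipates only the gradient of $u/v$, while a change of diffusion matrix also produces the gradient of $v$. We use $\int|u/v|^pv^{1+\delta}$ instead. An exponent $\delta$ of order $(p\kappa|\eps|)^2$ supplies the missing dissipation. The transport term then contributes a growth rate of only $\delta\lambda$, which is \emph{quadratic} in $\eps$. Cauchy's estimates turn this into a factor $\sqrt t$ per order.

\section{Controlling Rollouts and Distributional Losses via the Jacobian Trace}

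The policy of a world model is trained on rollouts that start from an encoded state. Consider a rollout of any length that starts from $x_t^\eps$, and whose conditional law given its starting point does not depend on $\eps$.

\begin{corollary}\textbf{(Returns of Rollouts)}\label{cor:roll}
Under the hypotheses of Theorem~\ref{thm:density}, let $G$ be a real measurable function of the rollout, with variance $\varsigma^2<\infty$ at $\eps=0$. Then its expectation has an expansion satisfying the two displayed bounds of Theorem~\ref{thm:density}(b). Moreover, for every real $\eps$, the probability of any event of the rollout differs from its unperturbed value by at most $92|\eps|\sqrt{V_t}$.
\end{corollary}

No smoothness of the value function is required. The only derivatives of the model that appear in $V_t$ are those in $\lambda$. If $\bar f=0$ and the closed-loop Jacobian has nonnegative trace, then $\lambda=0$, however large the norm of that Jacobian is. Zero-drift errors are then negligible when $|\eps|\ll(\log t)^{-1/2}$. For errors with drift, the corresponding condition is $|\eps|\ll t^{-1/2}$. This quantifies the distinction between the two kinds of error drawn in \cite{fang}.

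Training objectives also contain divergences between laws. Let $\Pi_1,\Pi_2$ be Borel maps from $\R^n$ to a common Euclidean space, and let $\nu_i^\eps$ be the law of $\Pi_i(x_t^\eps)$. The choice $\Pi_1=(h,z)$, $\Pi_2=(h,\tilde z)$ gives a consistency loss between the encoder and the predictor.

\begin{corollary}\textbf{(Kullback--Leibler Losses)}\label{cor:kl}
Under the hypotheses of Theorem~\ref{thm:density}, suppose that $w=d\nu_1^0/d\nu_2^0$ exists and that $\|w\|_{L^\varrho(\nu_2^0)}\le A$ for some $\varrho>1$. Then there are numbers $\mathcal K_i$ such that, for every $k\ge1$,
\[
\Big|\mathrm{KL}(\nu_1^\eps\,\|\,\nu_2^\eps)-\sum_{i<k}\eps^i\mathcal K_i\Big|\le C\big(|\eps|\sqrt{V_t}\big)^k
\qquad\text{for }|\eps|\le\min\{1,c/\sqrt{V_t}\}.
\]
The constants $c,C>0$ depend only on $k,\varrho,A$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Sharpness Studies}

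We now test the bounds on explicit models, with the details in Appendix~\ref{app:ex}.

\medskip\noindent\textbf{Dependence on the horizon.}
Let $\mathcal E_k(\cL,t)$ be the infimum of the constants $A$ for which some polynomial $P$ of degree less than $k$ satisfies $|\E\,\cL(x_t^\eps)-P(\eps)|\le A|\eps|^k$ on $[-1,1]$. Let $\mathcal E_k(t)$ be its supremum over smooth losses with $|\cL|\le1$ and $|\nabla\cL|\le1$. Theorem~\ref{thm:density}(b) gives $\mathcal E_k(t)\le C_kV_t^{k/2}$. Each of the three time-dependent terms in $V_t$ is needed.

\begin{proposition}\label{prop:sharp}
There are three models satisfying the hypotheses of Theorem~\ref{thm:density} such that, for every $k\ge1$ and all sufficiently large $t$, respectively:
\begin{enumerate}
\item[(a)] $\theta=1$, $\lambda=0$, and $\mathcal E_k(t)\ge c_k\,t^{k/2}$;
\item[(b)] $\theta=0$, $\lambda=1$, and $\mathcal E_k(t)\ge c_k\,t^{k/2}$;
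\item[(c)] $\theta=0$, $\lambda=0$, and $\mathcal E_k(t)\ge c_k(\log t)^{k/2}$.
\end{enumerate}
Moreover, if model (a) is started at $0$ and $t\ge k$, some loss of this class has $|\cR_k(t)|\ge(t/(ek))^{k/2}$.
\end{proposition}

The last statement shows that the joint dependence on $k$ and $t$ in \eqref{eq:main} is optimal for $t\ge k$, up to the value of $C$.

\medskip\noindent\textbf{Radius of convergence.}
The radius in Theorem~\ref{thm:density}(c) cannot be increased, even for smooth losses.

\begin{proposition}\label{prop:radius}
For each $\kappa>0$ there are a model satisfying the hypotheses of Theorem~\ref{thm:density} and a bounded loss, with bounded derivatives of all orders, whose series has radius of convergence exactly $1/(\sqrt2\,\kappa)$ for every $t>0$.
\end{proposition}

\noindent\textbf{Need for encoder noise.}
Assumption~\ref{as:dom} cannot be dropped from Theorem~\ref{thm:main}.

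\begin{proposition}\label{prop:need}
Consider $dz_t=\eps\,dB_t$ and $dh_t=\sin(h_t+z_t)\,dt$, with $z_0=h_0=0$. The $\mathcal C^2$ loss $|z|^{5/2}$ has expectation $|\eps|^{5/2}\,\E|B_t|^{5/2}$. The bounded smooth loss $1-\cos h$ satisfies
\[
\lim_{\eps\to0}\eps^{-2}\,\E(1-\cos h_t)=\frac12\int_0^t(e^\tau-1)^2\,d\tau .
\]
\end{proposition}

\section{Conclusion}

When the encoder's noise dominates its error, the second-order regularizer of \cite{fang} is the beginning of a convergent series. Its effective small parameter is at most of order $\eps\sqrt t$. Given a bounded initial density, this improves to $\eps\sqrt{\log t}$ for zero-drift errors in models that do not contract volume. Two questions remain open. We do not know the optimal radius in Theorem~\ref{thm:main} for singular initial laws. Also, our bounds concern the size of the regularizer and not its sign, so they do not decide when an error improves generalization.

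\begin{thebibliography}{99}\small
\bibitem{bally} V.~Bally and L.~Caramellino. Regularity of probability laws by using an interpolation method. arXiv:1211.0052.
\bibitem{bishop} C.~M. Bishop. Training with noise is equivalent to Tikhonov regularization. \emph{Neural Computation} 7, 1995.
\bibitem{brs} V.~I. Bogachev, M.~R\"ockner and S.~V. Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker--Planck--Kolmogorov equations. \emph{J. Funct. Anal.} 271, 2016.
\bibitem{camuto} A.~Camuto, M.~Willetts, U.~\c Sim\c sekli, S.~Roberts and C.~Holmes. Explicit regularisation in Gaussian noise injections. \emph{NeurIPS}, 2020.
\bibitem{carbonaro} A.~Carbonaro and O.~Dragi\v cevi\'c. Convexity of power functions and bilinear embedding for divergence-form operators with complex coefficients. arXiv:1611.00653.
\bibitem{cialdea} A.~Cialdea and V.~Maz'ya. Criterion for the $L^p$-dissipativity of second order differential operators with complex coefficients. \emph{J. Math. Pures Appl.} 84, 2005.
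\bibitem{fang} Q.~Fang, W.~Du, H.~Wang and J.~Zhang. Towards unraveling and improving generalization in world models. arXiv:2501.00195.
\bibitem{gobet} E.~Gobet and R.~Munos. Sensitivity analysis using It\^o--Malliavin calculus and martingales, and application to stochastic optimal control. \emph{SIAM J. Control Optim.} 43, 2005.
\bibitem{ha} D.~Ha and J.~Schmidhuber. World models. arXiv:1803.10122.
\bibitem{hafner} D.~Hafner, T.~Lillicrap, J.~Ba and M.~Norouzi. Dream to control: Learning behaviors by latent imagination. \emph{ICLR}, 2020.
\bibitem{kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1966.
\bibitem{koltai} P.~Koltai, H.~C. Lie and M.~Plonka. Fr\'echet differentiable drift dependence of Perron--Frobenius and Koopman operators for non-deterministic dynamics. arXiv:1805.06719.
\bibitem{kunita} H.~Kunita. Stochastic differential equations and stochastic flows of diffeomorphisms. \emph{Lecture Notes in Math.} 1097, Springer, 1984.
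\bibitem{lim} S.~H. Lim, N.~B. Erichson, L.~Hodgkinson and M.~W. Mahoney. Noisy recurrent neural networks. arXiv:2102.04877.
\bibitem{ni1} A.~Ni. Path-kernel method for differentiating unstable diffusions. arXiv:2503.00718.
\bibitem{ni2} A.~Ni. Divergence-kernel method for linear responses of densities and generative models. arXiv:2509.03992.
\bibitem{qian} Z.~Qian, P.~Ren and F.-Y. Wang. Entropy estimate for degenerate SDEs with applications to nonlinear kinetic Fokker--Planck equations. arXiv:2308.16373.
\bibitem{ren} P.~Ren and F.-Y. Wang. Bi-coupling method and applications. arXiv:2302.13500.
\bibitem{sv} D.~W. Stroock and S.~R.~S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.
\bibitem{tomonaga} S.~Tomonaga and K.~Doya. Teacher forcing variants as implicit regularizers: A perturbation analysis with application to opportunistic teacher forcing. arXiv:2612.03785.
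\bibitem{vogt} H.~Vogt and J.~Voigt. Holomorphic families of forms, operators and $C_0$-semigroups. arXiv:1707.00923.
\bibitem{watanabe} S.~Watanabe. Analysis of Wiener functionals (Malliavin calculus) and its applications to heat kernels. \emph{Ann. Probab.} 15, 1987.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

The proofs are arranged as follows.
\begin{itemize}
\item Appendix~\ref{app:key} continues the density to complex $\eps$ and proves the basic inequality.
\item Appendix~\ref{app:thm} deduces Theorem~\ref{thm:density} and then Theorem~\ref{thm:main}.
\item Appendix~\ref{app:cor} treats rollouts and Kullback--Leibler losses.
\item Appendix~\ref{app:ex} verifies the examples.
\end{itemize}

\section{Continuation of the Density to Complex Error Sizes}\label{app:key}

Let
\[
\cD=\{\eps\in\mathbb C:\ \kappa(|\re\eps|+|\im\eps|)<1\},\qquad
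c_\eps=(1-\kappa|\re\eps|)^2-\kappa^2(\im\eps)^2 .
\]
The open square $\cD$ contains the disc $|\eps|<1/(\sqrt2\kappa)$, and $0<c_\eps\le1$ on $\cD$.

Write $a_\eps=a+\eps a'+\eps^2a''$, where $a'=\bar g\bar\sigma^\top+\bar\sigma\bar g^\top$ and $a''=\bar\sigma\bar\sigma^\top$. Assumption~\ref{as:dom} gives
\begin{equation}\label{eq:dom}
\pm a'\preceq2\kappa a,\qquad 0\preceq a''\preceq\kappa^2a,\qquad \sigma\sigma^\top\preceq\theta^2a,\qquad
a_y\succeq(1-\kappa|y|)^2a\quad(y\in\cD\cap\R).
\end{equation}
Since $\re a_\eps=a_{\re\eps}-(\im\eps)^2a''$, these inequalities imply, for $\eps\in\cD$ and $\xi,\eta\in\mathbb C^n$,
\begin{equation}\label{eq:forms}
|\xi^\top(a_\eps-a)\eta|\le(2\kappa|\eps|+\kappa^2|\eps|^2)|\xi|_a|\eta|_a,\qquad
\re(\bar\xi^\top a_\eps\xi)\ge c_\eps|\xi|_a^2,\qquad |\sigma\cdot\xi|\le\theta|\xi|_a .
\end{equation}
Because $\dv a_\eps=\dv a$, the Fokker--Planck equation of \eqref{eq:sde} is
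\begin{equation}\label{eq:fp}
\partial_tu=\dv\big(\tfrac12a_\eps\nabla u-(b+\eps\sigma)u\big).
\end{equation}

We use two sets of parameters. In both, $p\ge2$, $\beta>0$, $\delta>0$, and $p=1+\beta+\delta$.
\begin{enumerate}
\item[(I)] For $q\ge1$ and $0<|\eps|\le1/(20q\kappa)$, take $p=2q$, $\delta=100q^2\kappa^2|\eps|^2\le\frac14$, and $L=5q^2$.
\item[(II)] For $\eps\in\cD$, take $p=2$, $\beta=c_\eps/50$, and $L=3/c_\eps$.
\end{enumerate}
For $u\in\mathbb C$ and $v>0$ put $\Phi(u,v)=|u|^pv^{-\beta}$. Set $\Phi(0,0)=0$, and $\Phi(u,0)=\infty$ for $u\ne0$.

\begin{proposition}\label{prop:key}
Let Assumptions~\ref{as:reg} and~\ref{as:dom} hold, let $x_0$ have a density $\rho\le M$, and fix $t\ge0$. There is a holomorphic map $\eps\mapsto u_\eps$ from $\cD$ to $L^2(\R^n)$ such that $u_\eps$ is the density of $x_t^\eps$ when $\eps$ is real. With $v=u_0$, in both cases (I) and (II),
\begin{equation}\label{eq:key}
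\int\Phi(u_\eps,v)\,dx\le M^\delta\exp\big(\delta\lambda t+L|\eps|^2\theta^2t\big).
\end{equation}
\end{proposition}

We first prove the differential form of this inequality for smooth periodic data.

\begin{lemma}\label{lem:smooth}
On a flat torus, let $a,a',a''$ be smooth real symmetric matrix fields and $b,\sigma$ smooth real vector fields, all allowed to depend on time. Assume \eqref{eq:dom} and $-\dv b\le\lambda$. Let $u$ be a smooth solution of \eqref{eq:fp}, and let $v>0$ be a smooth solution for $\eps=0$. In cases (I) and (II),
\[
\frac d{dt}\int\Phi(u,v)\le\big(\delta\lambda+L|\eps|^2\theta^2\big)\int\Phi(u,v).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the derivative.} On $\{u\ne0\}$ put
\[
X=\frac{\nabla u}u,\qquad Y=\frac{\nabla v}v,\qquad G=\frac{\nabla\Phi}\Phi=p\re X-\beta Y .
\]
We have $\partial_t\Phi=p\re[(\Phi/u)\partial_tu]-\beta(\Phi/v)\partial_tv$. Here $\Phi/u$ means $|u|^{p-2}\bar u\,v^{-\beta}$, which is $\mathcal C^1$ since $p\ge2$. On $\{u\neq0\}$,
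\[
\nabla(\Phi/u)=(\Phi/u)(G-X),\qquad \nabla(\Phi/v)=(\Phi/v)(G-Y).
\]
Insert the two equations and integrate by parts. The set $\{u=0\}$ contributes nothing, because $\nabla u=0$ almost everywhere on it. The terms containing $b$ add up to
\[
\int\Phi\,b\cdot\big[p(G-\re X)-\beta(G-Y)\big]=\delta\int\Phi\,b\cdot G=-\delta\int\Phi\dv b .
\]
Bounding the term containing $\sigma$ by \eqref{eq:forms}, we obtain
\begin{equation}\label{eq:deriv}
\frac d{dt}\int\Phi\le\int_{\{u\ne0\}}\Phi\,\Big(\delta\lambda-\tfrac12H+p|\eps|\theta\,|G-X|_a\Big),
\end{equation}
where
\[
H=p\re\big[(G-X)^\top a_\eps X\big]-\beta\,(G-Y)^\top aY .
\]
It remains to show that the last two terms in the bracket of \eqref{eq:deriv} add up to at most $L|\eps|^2\theta^2$.

\emph{Step 2: case (I).} Put $m=1+\delta=p-\beta$, $\Gamma=G/m$, and $Z=\Gamma-X=Z_1+iZ_2$. The vectors $\Gamma,Z_1,Z_2$ are real, and
\[
X=\Gamma-Z,\qquad G-X=\delta\Gamma+Z,\qquad Y=\Gamma-\frac p\beta Z_1,\qquad G-Y=\delta\Gamma+\frac p\beta Z_1 .
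\]
Let $H_0$ be $H$ with $a_\eps$ replaced by $a$. Its two mixed terms $\pm p(1-\delta)\Gamma^\top aZ_1$ cancel, so
\[
H_0=m\delta|\Gamma|_a^2+\frac{pm}\beta|Z_1|_a^2+p|Z_2|_a^2\ \ge\ J^2,\qquad J:=\big(\delta|\Gamma|_a^2+|Z|_a^2\big)^{1/2}.
\]
The matrix $E=a_\eps-a$ is symmetric, so
\[
H-H_0=p\re\big[\delta\,\Gamma^\top E\Gamma+(1-\delta)\Gamma^\top EZ-Z^\top EZ\big].
\]
Since $\kappa|\eps|\le1/20$, we have $p(2\kappa|\eps|+\kappa^2|\eps|^2)\le5q\kappa|\eps|=\sqrt\delta/2\le1/4$. By \eqref{eq:forms},
\[
|H-H_0|\le\tfrac14J^2+\tfrac12\sqrt\delta\,|\Gamma|_a|Z|_a\le\tfrac12J^2 .
\]
Thus $H\ge J^2/2$. By Cauchy--Schwarz, $|G-X|_a\le\sqrt m\,J$. Therefore
\[
-\tfrac12H+p|\eps|\theta|G-X|_a\le-\tfrac14J^2+p|\eps|\theta\sqrt m\,J\le mp^2|\eps|^2\theta^2\le5q^2|\eps|^2\theta^2 .
\]

\emph{Step 3: case (II).} Now $G-X=\bar X-\beta Y$ and $G-Y=2\re X-(1+\beta)Y$. Since $\kappa|\eps|\le1$, \eqref{eq:forms} gives $|Y^\top a_\eps X|\le4|X|_a|Y|_a$. Hence
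\[
H\ge2c_\eps|X|_a^2-10\beta|X|_a|Y|_a+\beta|Y|_a^2\ge c_\eps|X|_a^2+\tfrac12\beta|Y|_a^2,
\]
where we used $50\beta=c_\eps$. Completing two squares gives
\[
-\tfrac12H+2|\eps|\theta\big(|X|_a+\beta|Y|_a\big)\le\Big(\frac2{c_\eps}+4\beta\Big)|\eps|^2\theta^2\le\frac3{c_\eps}|\eps|^2\theta^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
\emph{Step 1: periodic approximation.} Extend the coefficients by zero to negative times, and let $\phi_j$ be nonnegative space-time mollifiers at scale $1/j$. Choose a smooth $\chi:\R^n\to[0,1]$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$, and put $\chi_j=\chi(\cdot/j)$. Define
\[
a^j=\chi_j\,(a*\phi_j)+I/j,\qquad \psi^j=\chi_j\,(\psi*\phi_j)\quad\text{for }\psi\in\{a',a'',b,\sigma\},
\]
and extend these periodically from $Q_j=[-4j,4j)^n$. The inequalities \eqref{eq:dom} are preserved by mollification (use Jensen's inequality for $\sigma$), by multiplication with $\chi_j$, and by adding $I/j$ to $a$. Since $b$ is bounded, $-\dv b^j\le\lambda_j:=\lambda+C/j$.

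For the initial value, mollify $\rho$, multiply by $\chi_j$, add $j^{-n-1}$, and normalize on $Q_j$. This gives smooth positive periodic densities $\rho^j\le M_j$, with $M_j\to M$ and $\rho^j1_{Q_j}\to\rho$ in $L^1$.

For $\eps\in\cD$ we have $\re a^j_\eps\succeq c_\eps I/j$. So \eqref{eq:fp} with these data is uniformly parabolic and has a unique smooth periodic solution $u_\eps^j$. It is holomorphic in $\eps$: its Fourier--Galerkin approximations are entire in $\eps$, and converge locally boundedly by the usual energy estimate. By the maximum principle, $v^j=u_0^j$ satisfies $0<v^j\le M_je^{\lambda_jt}$.

From now on, evaluate these functions at time $t$ and set them to zero outside $Q_j$. Since $\int_{Q_j}(\rho^j)^{1+\delta}\le M_j^\delta$, Lemma~\ref{lem:smooth} gives \eqref{eq:key} for $(u_\eps^j,v^j)$, with $M_j,\lambda_j$ in place of $M,\lambda$. Case (II) and the upper bound on $v^j$ show that $u_\eps^j$ is bounded in $L^2(\R^n)$, uniformly in $j$ and locally uniformly in $\eps\in\cD$.

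\emph{Step 2: real $\eps$.} We use the following stability theorem \cite[Theorem 11.1.4]{sv}. Suppose that a martingale problem has bounded measurable coefficients, continuous in $x$, and is well posed. If uniformly bounded coefficients converge to them in $L^1([0,T];\mathcal C(K))$ for all $T$ and all compact $K$, then the corresponding solutions from any fixed starting point converge weakly.

For real $\eps\in\cD$, consider the diffusion on $\R^n$ with matrix $a_\eps^j$, drift $b^j+\eps\sigma^j+\frac12\dv a_\eps^j$, and initial density $\rho^j1_{Q_j}$. Its position at time $t$, reduced periodically to $Q_j$, has density $u_\eps^j$. Its coefficients are uniformly bounded. On $|x|<j$ they equal $a_\eps*\phi_j+I/j$ and $(g+\eps\sigma)*\phi_j$. They converge in the required sense, because $a_\eps$ and $g+\eps\sigma$ are uniformly Lipschitz in $x$. Together with the $L^1$ convergence of the initial densities, this shows that the laws at time $t$ converge weakly to $\mu_t^\eps$. By tightness, the reduction to $Q_j$ does not affect the limit. Thus $u_\eps^j\,dx\to\mu_t^\eps$ weakly.

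\emph{Step 3: complex $\eps$.} For $\varphi\in\mathcal C_c(\R^n)$, the holomorphic functions $\eps\mapsto\int\varphi\,u_\eps^j$ are locally bounded on $\cD$ and converge on $\cD\cap\R$. By Vitali's theorem they converge on $\cD$. Hence $u_\eps^j$ converges weakly in $L^2$ to some $u_\eps$. The limit is weakly holomorphic, hence holomorphic, and is the density of $\mu_t^\eps$ for real $\eps$.

Finally, with $m=1+\delta<p$, we have $\Phi=(|u|^{p/m}v^{1-p/m})^m$. This is a power $m\ge1$ of the perspective of the convex function $|u|^{p/m}$. So $\Phi$ is nonnegative, convex and lower semicontinuous on $\mathbb C\times[0,\infty)$. By the lemmas of Fatou and Mazur, $\int\Phi$ is weakly lower semicontinuous on $L^2\times L^2$. Letting $j\to\infty$ proves \eqref{eq:key}.
\end{proof}

\section{Convergence of the Regularization Series}\label{app:thm}

We need two elementary lemmas.

\begin{lemma}\label{lem:mom}
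For real $|\eps|\le1$ and $r\ge1$, we have $\|x_t^\eps-x_0\|_{L^r}\le C_r(1+t)$. If $x_t^\eps$ has a density $v$ and $\E|x_0|^{n+1}<\infty$, then
\[
\Big(\int\sqrt v\Big)^2\le e^{C_0}(1+t)^n,
\]
where $C_0\ge1$ has the dependence stated after \eqref{eq:V}.
\end{lemma}

\begin{proof}
The first bound follows from the boundedness of the coefficients and the Burkholder--Davis--Gundy inequality. For the second, fix $y\in\R^n$ and put $\omega(x)=(1+|x-y|/(1+t))^{n+1}$. Then $(\int\sqrt v)^2\le\int\omega v\cdot\int\omega^{-1}$. The first factor is at most $C(1+\E|x_0-y|^{n+1})$, and the second equals $C_n(1+t)^n$.
\end{proof}

\begin{lemma}\label{lem:cauchy}
Let $F=\sum_i\eps^iF_i$ be holomorphic near $\{|\eps|\le R\}$, with values in a Banach space and norm at most $A$ on this disc. Put $T_k=\sum_{i<k}\eps^iF_i$. Then $\|F_i\|\le AR^{-i}$, and
\[
\|F(\eps)-T_k(\eps)\|\le2A(|\eps|/R)^k\qquad\text{for }|\eps|\le R/2 .
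\]
If $|\eps|\ge R/2$ and $\|y\|\le A$, then $\|y-T_k(\eps)\|\le3A(2|\eps|/R)^k$.
\end{lemma}

\begin{proof}
The first two claims are Cauchy's estimate and a geometric sum. For the last, use $1\le(2|\eps|/R)^k$ and $(|\eps|/R)^i\le2^{-i}(2|\eps|/R)^k$ for $i<k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
\emph{Step 1: a bound for complex $\eps$.} Take $u_\eps$ and $v$ from Proposition~\ref{prop:key}. By \eqref{eq:key}, $u_\eps=0$ almost everywhere on $\{v=0\}$. So $r_\eps=u_\eps/v$ is defined $\mu_t^0$-almost everywhere, and it is the likelihood ratio when $\eps$ is real. In case (I), the Cauchy--Schwarz and Jensen inequalities give
\[
\Big(\int|r_\eps|^qv\Big)^2\le\int|r_\eps|^{2q}v^{1+\delta}\cdot\int v^{1-\delta}
\le\int\Phi(u_\eps,v)\cdot\Big(\int\sqrt v\Big)^{2\delta}.
\]
By \eqref{eq:key} and Lemma~\ref{lem:mom}, the right side is at most $\exp(100q^2|\eps|^2V_t)$. Thus
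\begin{equation}\label{eq:ratio}
\|r_\eps\|_{L^q(\mu_t^0)}\le\exp\big(50q|\eps|^2V_t\big)\qquad\text{for }\eps\in\mathbb C,\ |\eps|\le\frac1{20q\kappa}.
\end{equation}

\emph{Step 2: parts (a) and (b).} Let $\varphi$ lie in the dual of $L^q(\mu_t^0)$, and let $\varphi_j=\varphi1_{\{|\varphi|\le j,\,|x|\le j\}}$. The functions $\int\varphi_ju_\eps\,dx$ are holomorphic. On the disc in \eqref{eq:ratio} they are uniformly bounded and converge pointwise to $\int\varphi r_\eps\,d\mu_t^0$. So $r_\eps$ is weakly holomorphic, hence holomorphic, in $L^q(\mu_t^0)$ on the open disc. Its Taylor coefficients $W_k$ do not depend on $q$.

Apply Lemma~\ref{lem:cauchy} with $1/R=20(q\kappa+\sqrt{qV_t/k})$. Then $50qR^2V_t\le k/8$, so we may take $A=e^{k/8}$. Since $20e^{1/8}<23$, this proves (a).

For real $\eps$ we have $\int r_\eps\,d\mu_t^0=1$, so $\int W_k\,d\mu_t^0=0$ for $k\ge1$. Subtract the mean of $\cL$ and apply (a) with $q=2$ to obtain the displayed bounds in (b). If $|\cL|\le1$, apply Lemma~\ref{lem:cauchy} to $\int\cL r_\eps\,d\mu_t^0$ with $q=1$, taking $y=\E\,\cL(x_t^\eps)$ when $|\eps|\ge R/2$.

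\emph{Step 3: part (c).} With the parameters of case (II),
\[
\Big(\int|\cL u_\eps|\Big)^2\le\int|u_\eps|^2v^{-\beta}\cdot\int\cL^2v^\beta .
\]
For any $r>0$, H\"older's inequality bounds the last factor by
\[
\Big(\int(1+|x|)^rv\Big)^\beta\Big(\int\big(\cL^2(1+|x|)^{-r\beta}\big)^{1/(1-\beta)}\Big)^{1-\beta}.
\]
On a compact subset of $\cD$, $\beta$ stays in a compact subset of $(0,1)$. Since $v$ has all moments, a large $r$ makes this bound finite and uniform there. The truncation argument of Step 2 now shows that $\int\cL u_\eps$ is holomorphic on $\cD$. Its Taylor series therefore converges for $|\eps|<1/(\sqrt2\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $t$. Suppose first that $x_0=x$ is deterministic, and write $N=(1+|x|+t)^\ell$. No constant below depends on $x$.

\emph{Step 1: smoothing the initial state.} By It\^o's formula there is $\gamma\ge0$, depending only on the Lipschitz constants, such that solutions driven by the same noise satisfy
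\[
\E|x_t^\eps(x)-x_t^\eps(y)|^2\le e^{2\gamma t}|x-y|^2,\qquad \eps\in[-1,1].
\]
Let $U$ be uniform on $[0,1]^n$ and independent of $B$. For $j\ge0$ put
\[
F_j(\eps)=\E\,\cL\big(x_t^\eps(x+e^{-\gamma t-j}U)\big),\qquad F(\eps)=\E\,\cL\big(x_t^\eps(x)\big).
\]
By \eqref{eq:loss}, Lemma~\ref{lem:mom}, and the Cauchy--Schwarz and Jensen inequalities,
\begin{equation}\label{eq:real}
|F(\eps)|\le CN,\qquad |F_j(\eps)-F(\eps)|\le CNe^{-\alpha j},\qquad \eps\in[-1,1].
\end{equation}

The $j$th initial state has a density with $\log M=n(\gamma t+j)$, and $C_0$ can be chosen independently of $x,t,j$. For this initial state, $V_t\le C(1+t)+\kappa^2nj$. By the preceding proof, $F_j$ extends holomorphically to $\cD$. Let $0<R\le2\eps_0$. Then $R\le1$, $R\le1/(40\kappa)$ and $100R^2\kappa^2n\le\alpha/16$. Cauchy--Schwarz and \eqref{eq:ratio} with $q=2$ give
\begin{equation}\label{eq:complex}
|F_j(\eps)|\le CN\exp\big(CR^2t+\alpha j/16\big),\qquad \eps\in\mathbb C,\ |\eps|\le R .
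\end{equation}

\emph{Step 2: interpolation.} Put $\Delta_j=F_{j+1}-F_j$. With $A=CNe^{CR^2t}$ and $C$ large enough, \eqref{eq:real} and \eqref{eq:complex} give $|\Delta_j|\le Ae^{-\alpha j}$ on $[-R,R]$ and $|\Delta_j|\le Ae^{\alpha j/16}$ on $|\eps|\le R$.

In the upper half-disc, the harmonic measure of the arc is $\frac2\pi\arg\frac{R+\eps}{R-\eps}$. For $|\eps|\le R/2$ it is at most $\frac4\pi\arcsin\frac12=\frac23$. The lower half-disc is symmetric. Since $\log|\Delta_j|$ is subharmonic,
\[
|\Delta_j(\eps)|\le A\exp\Big(-\frac13\alpha j+\frac23\cdot\frac{\alpha j}{16}\Big)\le Ae^{-\alpha j/4},\qquad |\eps|\le R/2 .
\]
Taking $R=2\eps_0$, we see that $F_0+\sum_j\Delta_j$ converges uniformly on $|\eps|\le\eps_0$. By \eqref{eq:real}, its sum is a holomorphic extension of $F$ to $|\eps|<\eps_0$. Taking $R=2|\eps|$ gives
\begin{equation}\label{eq:growth}
|F(\eps)|\le CN\exp\big(C|\eps|^2t\big),\qquad \eps\in\mathbb C,\ |\eps|<\eps_0 .
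\end{equation}

\emph{Step 3: coefficients and remainders.} The Taylor coefficients of $F$ are limits of difference quotients along the real axis, so they are Borel functions of $x$. For a general initial state we may therefore integrate over the law of $x_0$. By \eqref{eq:growth} the integral is holomorphic. It satisfies \eqref{eq:growth} and the first bound in \eqref{eq:real}, with $N_t$ in place of $N$.

Apply Lemma~\ref{lem:cauchy} with $R=\frac12\eps_0(1+t/k)^{-1/2}$. Since $R^2t\le k$, we may take $A=CN_te^{Ck}$. For real $\eps$ with $R/2\le|\eps|\le1$, use the last part of the lemma with $y=\E\,\cL(x_t^\eps)$. This proves \eqref{eq:main}.
\end{proof}

\section{Effects on Rollouts and on Kullback--Leibler Losses}\label{app:cor}

Since $V_t\ge\kappa^2$, we have $K_{k,q}\le46q\sqrt{V_t}$ for all $k,q\ge1$.

\begin{proof}[Proof of Corollary~\ref{cor:roll}]
Let $\cL(x)$ be the conditional mean of $G$ given the starting point $x$. Its variance under $\mu_t^0$ is at most $\varsigma^2$, so Theorem~\ref{thm:density}(b) applies. If $K_{1,1}|\eps|\le\frac12$, the probability of an event changes by at most $\|r_\eps-1\|_1\le2K_{1,1}|\eps|$. Otherwise it changes by at most $1\le2K_{1,1}|\eps|$. Finally, $2K_{1,1}\le92\sqrt{V_t}$.
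\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kl}]
Here $\eps$ is real, and we put $\zeta=|\eps|\sqrt{V_t}$. Call a family of functions $X_\eps$ \emph{regular} under a probability measure if it has coefficients $X^{(i)}$ such that, for every finite $q$ and every $k\geq1$,
\[
\|X^{(i)}\|_q\le CV_t^{i/2}\quad(i<k),\qquad
\Big\|X_\eps-\sum_{i<k}\eps^iX^{(i)}\Big\|_q\le C\zeta^k\quad\text{for }|\eps|\le1,\ \zeta\le c .
\]
The constants may depend only on $q,k,\varrho,A$. By H\"older's inequality, sums and products of regular families are regular.

\emph{Step 1: marginal ratios.} The ratio $r_{i,\eps}=d\nu_i^\eps/d\nu_i^0$ is the conditional expectation of $r_\eps$ given $\Pi_i$. By Theorem~\ref{thm:density}(a), it is regular under $\nu_i^0$.

We also need a negative moment. Regard the model at $\eps$ as unperturbed and $-\eps$ as the error size. If $\kappa|\eps|\le\frac12$, Assumption~\ref{as:dom} holds with $2\kappa,2\theta$. The value of $\lambda$ is unchanged because $\dv\sigma=0$. For $|\eps|\le1$, Lemma~\ref{lem:mom} applies to the new unperturbed density with the same $C_0$. The proof of \eqref{eq:ratio} thus applies with $4V_t$ in place of $V_t$. For small $\zeta$, it shows that the two laws are equivalent and that
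\[
\int r_\eps^{-1}\,d\mu_t^0=\Big\|\frac{d\mu_t^0}{d\mu_t^\eps}\Big\|_{L^2(\mu_t^\eps)}^2\le e^{800\zeta^2}\le2 .
\]
By Jensen's inequality, $\int r_{i,\eps}^{-1}\,d\nu_i^0\le2$.

\emph{Step 2: logarithms.} Let $P_k$ be the Taylor polynomial of $\log$ at $1$ of degree $k-1$. For all $y>0$,
\[
|\log y-P_k(y)|\le C_k|y-1|^k(1+|\log y|),\qquad |\log y|^q\le C_q(y+y^{-1}).
\]
To check the first bound, treat $|y-1|\le\frac12$ and $|y-1|>\frac12$ separately. Step 1 and H\"older's inequality give $\|\log r_{i,\eps}-P_k(r_{i,\eps})\|_q\le C\zeta^k$. The family $P_k(r_{i,\eps})$ is regular, and its coefficients of order below $k$ do not change when $k$ increases. Hence $\log r_{i,\eps}$ is regular under $\nu_i^0$.

\emph{Step 3: the divergence.} With $\varrho'=\varrho/(\varrho-1)$, we have $\|X\|_{L^q(\nu_1^0)}\le A^{1/q}\|X\|_{L^{q\varrho'}(\nu_2^0)}$. So $\log r_{2,\eps}$ is also regular under $\nu_1^0$. The same holds for the constant family $\log w$, since $w|\log w|^q\le C(1+w^\varrho)$. Therefore the integrand in
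\[
\mathrm{KL}(\nu_1^\eps\,\|\,\nu_2^\eps)=\int r_{1,\eps}\big(\log w+\log r_{1,\eps}-\log r_{2,\eps}\big)\,d\nu_1^0
\]
is regular. Integrating its expansion proves the claim.
\end{proof}

\section{Details of the Examples}\label{app:ex}

Coordinates that are not mentioned have zero coefficients. Unless stated otherwise, the coordinates of $x_0$ are independent standard Gaussians.

\begin{lemma}\label{lem:lower}
Suppose that a coordinate $S$ of the state satisfies
\[
\E\big|S(x_t^\eps)-N\,m(\eps)\big|^2\le C_1N\qquad\text{for }0\le\eps\le\tfrac12\text{ and large }t,
\]
where $C_1\ge1$, $N=N(t)\to\infty$, and $m$ is a fixed function with $m'(0)\ne0$. Then $\mathcal E_k(t)\ge c_kN^{k/2}$ for large $t$.
\end{lemma}

\begin{proof}
Choose a smooth $\psi:\R\to[0,1]$ with $|\psi'|\le1$ that equals $1$ on $[-1,1]$ and $0$ outside $[-3,3]$. Put
\[
D=\sqrt{2^{k+1}C_1},\qquad \cL=\psi\Big(\frac{S-Nm(0)}{D\sqrt N}\Big),\qquad \eps^{(i)}=\frac{5iD}{|m'(0)|\sqrt N}\quad(0\le i\le k).
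\]
For large $t$, this loss is admissible, $\eps^{(k)}\le\frac12$, and $N|m(\eps^{(i)})-m(0)|\ge4D\sqrt N$ for $1\le i\le k$. Let $F(\eps)=\E\,\cL(x_t^\eps)$. Chebyshev's inequality gives $F(0)\ge1-2^{-k-1}$, and $0\le F(\eps^{(i)})\le2^{-k-1}$ for $i\ge1$. So the $k$th finite difference of $F$ at these points has modulus at least $\frac12$. This difference vanishes on polynomials of degree less than $k$. Hence $\frac12\le2^k\,\mathcal E_k(\cL,t)\,(\eps^{(k)})^k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) Take $dz_t=\eps\,dt+dB_t$. Lemma~\ref{lem:lower} applies with $S=z$, $N=t$ and $m(\eps)=\eps$. For the last statement of the proposition, let $z_0=0$ and $\cL=\cos(\sqrt{k/t}\,z-k\pi/2)$. The expected loss is $e^{-k/2}\cos(\sqrt{kt}\,\eps-k\pi/2)$, so
\[
\cR_k(t)=\frac{(kt/e)^{k/2}}{k!}\ge\Big(\frac t{ek}\Big)^{k/2}.
\]

(b) Take $h=(h^1,h^2)$ and
\[
dz_t=(1+\eps)\,dB_t,\qquad dh_t^1=\sin(z_t-h_t^1)\,dt,\qquad dh_t^2=\cos(z_t-h_t^1)\,dt .
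\]
Here $\kappa=\lambda=1$ and $\theta=0$. The angle $\varphi=z-h^1$ solves $d\varphi=-\sin\varphi\,dt+(1+\eps)\,dB$. Its invariant density on the circle is proportional to $\exp(2\cos\varphi/(1+\eps)^2)$. Let $m(\eps)$ be the mean of $\cos\varphi$ under this density. Then $m'(0)=-4\operatorname{Var}(\cos\varphi)\ne0$. The Poisson equation
\[
\tfrac12(1+\eps)^2\Psi''-\sin\varphi\;\Psi'=\cos\varphi-m(\eps)
\]
has a periodic solution, with $\Psi,\Psi'$ bounded uniformly for $0\le\eps\le\frac12$. By It\^o's formula,
\[
h_t^2-t\,m(\eps)=h_0^2+\Psi(\varphi_t)-\Psi(\varphi_0)-(1+\eps)\int_0^t\Psi'(\varphi_\tau)\,dB_\tau .
\]
So Lemma~\ref{lem:lower} applies with $S=h^2$ and $N=t$.

(c) Let $h_0^1$ be uniform on $[1,2]$, and take
\[
dz_t=(1+\eps)\,dB_t,\qquad dh_t^1=dt,\qquad dh_t^2=\frac1{h_t^1}\exp\Big(-\frac{|z_t|^2}{2h_t^1}\Big)\,dt .
\]
Cut off the last drift smoothly, as a function of $h^1$, within the unvisited region $h^1<1$, so that it vanishes for $h^1\le\frac12$. The coefficients are then bounded and Lipschitz, with $\kappa=1$ and $\theta=\lambda=0$.

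Condition on $h_0^1=y$, and put $Y_\tau=\exp(-|z_\tau|^2/(2(y+\tau)))$. The variable $z_\tau$ is centered Gaussian with variance $1+(1+\eps)^2\tau$. Hence, uniformly in $y\in[1,2]$ and $\eps\in[0,\frac12]$,
\[
\E Y_\tau=\Big(1+\frac{1+(1+\eps)^2\tau}{y+\tau}\Big)^{-1/2}=m(\eps)+\mathcal O\Big(\frac1{1+\tau}\Big),\qquad m(\eps)=\big(1+(1+\eps)^2\big)^{-1/2}.
\]
Gebelein's inequality states that functions of two jointly Gaussian variables have correlation at most that of the variables, in absolute value. Since $0\le Y_\tau\le1$, it gives
\[
|\operatorname{Cov}(Y_\tau,Y_{\tau'})|\le C\sqrt{(1+\tau)/(1+\tau')}\qquad\text{for }\tau\le\tau' .
\]
Thus $h_t^2-h_0^2=\int_0^tY_\tau(y+\tau)^{-1}d\tau$ has conditional mean $m(\eps)\log(1+t)+\mathcal O(1)$, and conditional variance at most
\[
C\int_0^t\!\int_\tau^t(1+\tau)^{-1/2}(1+\tau')^{-3/2}\,d\tau'\,d\tau\le C\log(1+t).
\]
Since $m'(0)\neq0$, Lemma~\ref{lem:lower} applies with $S=h^2$ and $N=\log(1+t)$.
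\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:radius}]
Take $dz_t=(1+\kappa\eps)\,dB_t$, where $z_0$ has density $\frac12e^{-|z|}$. The loss $\cL(z)=\sum_{j\ge1}e^{-j^2}\cos(2^jz)$ is bounded, as are all its derivatives. Its expectation is $\Theta(\omega(\eps))$, where
\[
\Theta(\omega)=\sum_{j\ge1}\frac{e^{-j^2}}{1+4^j}\,\omega^{4^j},\qquad \omega(\eps)=e^{-t(1+\kappa\eps)^2/2}.
\]
The series $\Theta$ has radius of convergence $1$. By Hadamard's gap theorem, it cannot be continued across any point of the unit circle. We have $|\omega(\eps)|<1$ for $|\eps|<1/(\sqrt2\kappa)$. At the boundary point $\eps_*=(-1+i)/(2\kappa)$ of this disc, $|\omega(\eps_*)|=1$ and $\omega'(\eps_*)\ne0$. A continuation of $\Theta\circ\omega$ to a neighborhood of $\eps_*$ would therefore continue $\Theta$ across the circle, which is impossible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:need}]
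The first claim holds because $z_t=\eps B_t$. For the second, Gronwall's lemma gives $|h_t/\eps|\le\int_0^te^{t-\tau}|B_\tau|\,d\tau$, which is square integrable. Differentiating the ordinary differential equation at $\eps=0$ shows that, almost surely,
\[
h_t/\eps\ \longrightarrow\ \int_0^te^{t-\tau}B_\tau\,d\tau=\int_0^t(e^{t-\tau}-1)\,dB_\tau .
\]
The formula follows from dominated convergence and the It\^o isometry.
\end{proof}

\end{document}
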